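# How Far Can Sliding Window Attention Learn to See?

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer with $\ell$ layers of sliding window attention (SWA) of size $W$ can represent dependencies at distance $W\ell$. We ask at what distance it can *learn* one. We study pre-norm softmax transformers with Gaussian initialization, maximal-update attention scaling, and width at least a constant multiple of $\ell+\log W$. They are trained on the population loss to retrieve one distant token. Under gradient flow, the budget of width and time needed to retrieve across $k\le \ell/2$ windows is $(2+k/H_\ell)^{\Theta(k)}$, up to factors polynomial in $W\ell$, where $H_\ell$ is the $\ell$-th harmonic number. When $W$ is polynomial in $\ell$, any large enough polynomial budget therefore gives a learnable horizon of $\Theta(WH_\ell)$. The impossibility result allows all weights to be trained, while training the readout alone matches it. Under Langevin training at inverse temperature $\beta$, the horizon stays $O(W(H_\ell+\log\beta))$ for a time exponential in the width. Finally, we give a different initialization from which distance $W\ell/2$ is learned in polynomial time.

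## 1 Introduction

Sliding window attention (Beltagy et al., 2020) relies on depth to recover the context that its mask removes. Each layer can relay information by $W$ positions, so $\ell$ layers could reach $W\ell$. Trained models use much less of this range (Assogba & Ren, 2025; DeLise & Cromelin, 2026).

Anonymous (2027) propose that the effective range is $WH_\ell$, with $H_\ell=\sum_{j\le\ell}1/j$, and find good agreement on the cramming task. Their derivation assumes that relays add i.i.d. Gaussian distortions and that the horizon is proportional to Fisher information. They also construct weights that reach $W\ell$. A shorter horizon must therefore come from *which weights training finds*, and this is the question we study.

We prove a harmonic law for learning, with no assumption on how information degrades. Consider a Gaussian-initialized pre-norm transformer, as specified in Section 2, trained by gradient flow to retrieve one distant token. If width and training time are at most $B$, and $B$ exceeds a fixed power of $W\ell$, the largest learnable distance is

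$$
\Theta\!\left(W\min\left\{\ell,\ \frac{\log B}{\log(2+\log B/H_\ell)}\right\}\right).
$$

For $W$ and $B$ polynomial in $\ell$, this is $\Theta(WH_\ell)$. Using a constant fraction of the receptive field costs $\ell^{\Omega(\ell)}$, up to factors polynomial in $W$. The paper is organized as follows.

- Section 2 defines the model, the training dynamics and the learnable horizon.
- Section 3 explains informally where the harmonic number comes from.
- Section 4 shows that weights seeing far beyond $WH_\ell$ are exponentially rare.
- Section 5 deduces lower bounds for gradient flow and Langevin training.
- Section 6 proves the matching upper bound and removes the barrier by changing the initialization.

### 1.1 Related Work

**Effective receptive fields.** Luo et al. (2016) showed that convolutional networks use a small part of their receptive field. Xiao (2025) and Deng et al. (2026) model SWA by products of averaging kernels. Herasimchyk et al. (2026) allow layer-dependent residual mixing and show that its sum over layers governs attention rollout. Our clock in Section 3 plays a similar role. These works analyze scalar propagation models, whereas we control the nonlinear network and its training. Expressivity bounds such as those of Cooper et al. (2026) hold for all weights, so they cannot exclude the retrieval of one token within $W\ell$.

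**Normalization and depth.** The squared norm of a normalized residual stream is known to grow linearly at initialization, which makes late blocks close to the identity (Labatie, 2019; De & Smith, 2020; Xiong et al., 2020). We need this effect at the level of large deviations, at all positions simultaneously.

**Slow learning of long dependencies.** The difficulty goes back to Bengio et al. (1994). Exponential plateaus have been proved for linear recurrent networks (Li et al., 2021) and deep scalar linear networks (Shamir, 2019). Our Langevin argument follows the free-energy barrier method of Ben Arous et al. (2020). We know of no earlier matching bounds on the distance that a deep SWA transformer can learn.

### 1.2 Notations

We write $|\cdot|$ for the Euclidean norm of a vector or of a list of parameters, and $\|\cdot\|$ for the operator norm. Sentences have length $n=W\ell+1$, the receptive field of the last position, and $\ell\ge2$. The window of position $t$ is $\mathcal W_t=\{\max(1,t-W),\dots,t\}$. Positive constants $c,C$ may change between lines. They, and the constants in $O$ and $\Theta$, depend only on the fixed quantities $\epsilon$, $n_h$ and $|\mathcal V|$ below.

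## 2 The Transformer Architecture and Its Training

### 2.1 Pre-Norm Sliding Window Attention

Fix a finite vocabulary $\mathcal V$, a number of heads $n_h$ dividing the width $d$, and $\epsilon\in(0,1]$. Let $\sigma$ be a smooth activation with $\sigma(0)=0$, $|\sigma'|,|\sigma''|\le2$, and $\sigma(x)\ge x/2$ for $x\ge0$. GELU and SiLU qualify. Put $\mathrm N(\mathbf h)=\mathbf h/\sqrt{\epsilon+|\mathbf h|^2}$.

**Definition 1 (Model).** On a sentence $x\in\mathcal V^n$, start from the embeddings $\mathbf h_t^0=\mathbf e_{x_t}\in\mathbb R^d$ and apply $2\ell$ sublayers

$$
\mathbf h_t^{i+1}=\mathbf h_t^i+\mathbf G_i\mathbf f_t^i,\qquad i=0,\dots,2\ell-1 .
$$

Write $\mathbf g_t^i=\mathrm N(\mathbf h_t^i)$. Odd sublayers are MLPs, with $\mathbf f_t^i=d^{-1/2}\sigma(\sqrt d\,\mathbf U_i\mathbf g_t^i)$. Even sublayers are attention, with

$$
\mathbf f_t^i=\sum_{a=1}^{n_h}\Pi_a\mathbf V_i\sum_{s\in\mathcal W_t}\alpha_{ts}^a\mathbf g_s^i,
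\qquad
\alpha^a_{t\cdot}=\operatorname*{softmax}_{s\in\mathcal W_t}\Big(n_h\langle\Pi_a\mathbf Q_i\mathbf g_t^i,\mathcal R_{t-s}\mathbf K_i\mathbf g_s^i\rangle\Big).
$$

Here $\Pi_a$ projects on the coordinates of head $a$, and the $\mathcal R_j$ are fixed orthogonal matrices, such as RoPE rotations. The output is $\mathbf z_\theta(x)=\mathrm N(\mathbf h_n^{2\ell})$. The parameter $\theta$ lists the embeddings and all the $d\times d$ weight matrices. Under the law $P$, its entries are i.i.d. $\mathcal N(0,1/d)$.

After multiplying the states by $\sqrt d$, this is an RMSNorm transformer with fan-in initialization. Attention logits are divided by the head dimension, as in the maximal-update parametrization (Yang et al., 2022). **Throughout, we assume**

$$
d\ge C_*(\ell+\log W)\quad\text{for a sufficiently large constant }C_*. \tag{1}
$$

### 2.2 The Learnable Horizon

A task is a distribution of pairs $(x,y)\in\mathcal V^n\times\{\pm1\}$. With a readout $\mathbf u\in\mathbb R^d$ and $w=(\theta,\mathbf u)$, its loss is

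$$
L(w)=\mathbb E\log\big(1+e^{-y\langle\mathbf u,\mathbf z_\theta(x)\rangle}\big).
$$

**Definition 2 (Training).** Given a relative learning rate $\eta\in[0,1]$ and $\beta\in[4,\infty]$, the weights follow

$$
\mathrm d\theta=-\eta\Big(\nabla_\theta L+\frac\theta\beta\Big)\mathrm dt+\sqrt{\frac{2\eta}{\beta d}}\,\mathrm d\xi,
\qquad
\mathrm d\mathbf u=-\Big(\nabla_{\mathbf u}L+\frac{\mathbf u}\beta\Big)\mathrm dt+\sqrt{\frac2{\beta d}}\,\mathrm d\xi',
$$

where $\xi,\xi'$ are independent Brownian motions. This is *gradient flow* if $\beta=\infty$ and *Langevin training* otherwise. The *standard start* draws $\theta_0\sim P$ and, independently, $\mathbf u_0$ uniformly in the ball of radius $1/\beta$. Gradient flow thus starts with a zero readout.

Our retrieval task follows the "I am a boy/girl" examples of Anonymous (2027).

**Definition 3 (Learnable horizon).** Fix two tokens $v_+,v_-$. In the *needle task at distance $\Delta\le W\ell$*, the label $y$ is uniform and $x_{n-\Delta}=v_y$. The remaining tokens avoid $v_\pm$, are independent of $y$, and have any fixed joint law.

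The task is *learned with budget $B$* if, for some $\eta$ and some $d\le B$ satisfying (1), training from the standard start reaches loss $0.1$ by time $B$ with probability at least $1/2$. For Langevin training we may also choose $\beta\le B$. We write $\mathrm{Cost}(\Delta)$ for the infimum of these budgets, and $\mathrm{Hor}(B)$ for the largest distance learned with budget $B$.

All our bounds are uniform in the law of the filler tokens.

## 3 An Intuitive View of the Harmonic Number

This section is heuristic. At initialization, each layer adds a nearly orthogonal vector of constant size to the residual stream. The squared norm at layer $j$ is then of order $j$, so a relay through that layer multiplies a squared perturbation by about $1/j$. Crossing $k$ windows takes at least $k$ relays. Summing over the layers at which they occur gives

$$
\sum_{j_1<\dots<j_k}\frac1{j_1\cdots j_k}\le\frac{H_\ell^k}{k!}\le\Big(\frac{eH_\ell}{k}\Big)^k .
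$$

Past a constant multiple of $H_\ell$ windows, the output barely depends on the needle, and training has almost no signal to follow. Our harmonic sum runs over *layers* and comes from normalization. The sum of Anonymous (2027) runs over windows.

The rigorous substitute for $H_\ell$ is the *clock* of an input,

$$
\tau=\sum_{i<2\ell}\rho_i,\qquad \rho_i=\max_t\frac1{\epsilon+|\mathbf h_t^i|^2}. \tag{2}
$$

It becomes large if the residual stream stays small somewhere. Since training selects atypical weights, we need to know how unlikely this is.

## 4 Far-Sighted Weights Are Rare

In this section the task is arbitrary, and $1\le k\le\ell$.

**Definition 4 (Influence).** Draw $(x,y)$ from the task. Draw $x'$ from the law of $x$ given its last $kW$ tokens, conditionally independently of $(x,y)$. The influence beyond $k$ windows is

$$
I_k(\theta)=\mathbb E|\mathbf z_\theta(x)-\mathbf z_\theta(x')|^2\le4 .
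$$

Let $L_k^*$ be the conditional entropy of $y$ given the last $kW$ tokens. No predictor based on $x'$ has loss below $L_k^*$, and the logistic loss is 1-Lipschitz. Hence

$$
L(\theta,\mathbf u)\ge L_k^*-|\mathbf u|\sqrt{I_k(\theta)}. \tag{3}
$$

**Theorem 5 (Large deviations of the influence).** *There is a constant $C_0\ge4$ such that, for every task and every $S\ge H_\ell$,*

$$
P\Big(I_k(\theta)>(C_0S/k)^k\Big)\le e^{-dS/18}.
$$

*Sketch of Proof.* We use two supermartingales, both built from moments of order $d/8$. The first tracks negative powers of the residual norms and gives $\tau\le CS$. The second tracks differences of hidden states, weighted by $\lambda$ for each window crossed. It bounds the squared output difference by $\lambda^{-k}e^{C\lambda S}$. We then take $\lambda=k/S$. The full proof is in Appendix A. □

Each additional window therefore has a price in information, whatever the optimizer.

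**Corollary 6.** *Suppose a randomized training procedure outputs $\theta$ with law $\nu$, where $\mathrm{KL}(\nu\|P)\le dR$. If $k\ge C(H_\ell+R)$, then with probability at least $0.99$, every readout satisfies $L(\theta,\mathbf u)\ge L_k^*-|\mathbf u|e^{-k}$.*

*Proof.* Data processing gives $\nu(\mathcal A)\log(1/P(\mathcal A))\le \mathrm{KL}(\nu\|P)+\log2$ for every event $\mathcal A$. Apply this to the event of Theorem 5 with $S=1800(H_\ell+R)$, and use (3). □

A rare set can still lie close to a typical point. Noiseless training therefore needs a separate statement, proved in Appendix B.

**Theorem 7 (Small influence near initialization).** *Let $k\ge H_\ell$. With probability at least $1-e^{-cd}$ over $\theta_0\sim P$,*

$$
|\theta-\theta_0|\le\varrho:=(nd)^{-C}e^{-Ck}
\quad\Longrightarrow\quad
\sqrt{I_k(\theta)}\le\zeta:=nd\,(CH_\ell/k)^{k/2}.
$$

## 5 Training Stalls Beyond the Harmonic Horizon

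Call a task *$k$-distant* if $y$ is uniform and independent of the last $kW$ tokens, so that $L_k^*=\log2$. The needle task is $k$-distant whenever $\Delta\ge kW$.

### 5.1 Gradient Flow

**Theorem 8.** *Consider a $k$-distant task with $H_\ell\le k\le\ell$, and set*

$$
T_*=(nd)^{-C}(ck/H_\ell)^{k/2}.
$$

*With probability at least $1-e^{-cd}$, gradient flow from the standard start satisfies $L(w_t)\ge\log2-1/T_*$ for all $t\le T_*$ and all $\eta\in[0,1]$.*

*Proof.* Work on the event of Theorem 7, and choose the constants so that $T_*\le\varrho/\zeta$. Since $\eta\le1$, we have $|\dot w|^2\le-\frac{\mathrm d}{\mathrm dt}L(w_t)$. As long as $|w_t-w_0|\le\varrho$, Cauchy–Schwarz and (3) give

$$
|w_t-w_0|^2\le t\,(\log2-L(w_t))\le t\zeta|\mathbf u_t|\le t\zeta|w_t-w_0| .
$$

The flow therefore stays in this ball until time $\varrho/\zeta$. There, the loss has decreased by at most $\varrho\zeta\le\zeta/\varrho\le1/T_*$. □

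### 5.2 Langevin Training

With noise, the weights can move far from their initial values. They still do not find a long relay. We extend $P$ to $w$ by an independent $\mathbf u\sim\mathcal N(0,\mathbf I/d)$.

**Theorem 9.** *Consider any task, and let $4\le\beta<\infty$, $\eta\in[0,1]$, $T\ge1$ and $R\ge0$. Suppose that the law $\nu_0$ of $w_0$ satisfies $\nu_0\le e^{dR}P$, and that $L(w_0)\le L_k^*+R/\beta$ almost surely. If*

$$
C\Big(H_\ell+R+\log\beta+\frac{\log T}d\Big)\le k\le\ell,
$$

*then with probability at least $1-e^{-d}$ we have $L(w_t)>L_k^*-2/\beta$ for all $t\le T$. On a $k$-distant task, the standard start satisfies the hypotheses with $R=\log(3\beta)$.*

*Sketch of Proof.* To improve on $L_k^*$, the dynamics must cross the region where the improvement is between $1/\beta$ and $2/\beta$. The Gibbs measure rewards this region by a factor at most $e^{2d}$. By Theorem 5, its Gaussian measure is far smaller than $e^{-2d}$. Reversibility then makes a crossing unlikely. The full proof is in Appendix C. □

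Taking $T=e^d$ changes the threshold on $k$ only by a constant. The theorem also covers a model that has already learned the short-range part of a task, provided its law satisfies the two hypotheses.

## 6 The Learnable Horizon

### 6.1 A Matching Upper Bound

Write $F(k)=(2+k/H_\ell)^k$.

**Theorem 10.** *Let $1\le\Delta\le W\ell/2$ and $k=\lceil\Delta/W\rceil$. Suppose $d,T,\beta\ge(nF(k))^C$, with $\beta=\infty$ allowed. Then training from the standard start with $\eta=0$ reaches loss $0.1$ on the needle task by time $T$, with probability at least $0.7$.*

*Sketch of Proof.* We push $\mathbf e_{v_+}-\mathbf e_{v_-}$ through the value and output matrices to build a linear probe. Every relay path contributes to this probe with the sign of $y$. Paths with $2k-1$ relays already give margin $(nF(k))^{-C}$, and training the readout is a convex problem. The full proof is in Appendix D. □

### 6.2 Proving the $WH_\ell$ Law

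**Theorem 11 (Main result).** *Consider the model and training of Section 2.*

1. *For gradient flow, $1\le\Delta\le W\ell/2$ and $k=\lceil\Delta/W\rceil$,*
$$
\log\big(n\,\mathrm{Cost}(\Delta)\big)=\Theta\big(\log n+k\log(2+k/H_\ell)\big).
$$
2. *For gradient flow and $B\ge n^C$,*
$$
\mathrm{Hor}(B)=\Theta\!\left(W\min\left\{\ell,\frac{\log B}{\log(2+\log B/H_\ell)}\right\}\right).
$$
3. *Fix $a>0$ and $b\ge C(1+a)$. If $W\le\ell^a$ and $B=\ell^b$, then for both gradient flow and Langevin training, with constants also depending on $a$ and $b$,*
$$
\boxed{\mathrm{Hor}(B)=\Theta(WH_\ell).}
$$

*Proof.* Theorem 10 gives the upper bound in (1). Conversely, suppose gradient flow learns some distance $\Delta\le W\ell$ with budget $B$, and let $C_1$ be a large constant. If $k\le C_1H_\ell$, then $F(k)\le n^C$. Otherwise, apply Theorem 8 with $\lfloor\Delta/W\rfloor\ge k/2$ windows. Either $T_*<2\le B$, or the loss stays above $\log2-1/2>0.1$ until $T_*$ with probability greater than $1/2$. So $B\ge T_*\ge(nB)^{-C}F(k)^c$. In all cases $F(k)\le(nB)^C$, which completes (1).

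Statement (2) follows from the same two bounds, because the inverse of $x\mapsto x\log(2+x)$ is of order $x/\log(2+x)$.

In (3) we have $\log B=\Theta(H_\ell)$, so (2) settles gradient flow. For Langevin training, Theorem 10 gives the same lower bound on the horizon. Theorem 9 gives $\mathrm{Hor}(B)\le CW(H_\ell+\log B)$, since $\log2-2/\beta>0.1$. □

### 6.3 Another Initialization Removes the Barrier

**Proposition 12.** *Let $d\ge(\ell+1)|\mathcal V|$. There is an explicit $\theta_0$, independent of $\Delta$, of $v_\pm$ and of the filler, with the following property. Gradient flow from $(\theta_0,\mathbf 0)$ with $\eta=0$ reaches loss $0.1$ by time $Cn^6$ on every needle task with $1\le\Delta\le W\ell/2$.*

The construction, in Appendix D.3, is a shift register like those of Anonymous (2027), scaled so that normalization is almost inactive. The architecture, task and optimizer are unchanged. The gap between $WH_\ell$ and $W\ell$ in Theorem 11 is thus due to the initialization.

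## 7 Conclusion

For Gaussian-initialized pre-norm SWA, polynomial-budget training retrieves an isolated token up to distance $\Theta(WH_\ell)$, although the architecture reaches $W\ell$.

This law concerns learning. We do not prove the cramming formula of Anonymous (2027), and our constants are not sharp enough to predict numerical horizons. The plateau theorems concern continuous-time training on the population loss, with the attention scaling of Definition 1. Other optimizers are covered only through Corollary 6. We leave open whether a curriculum of increasing distances lets a Gaussian-initialized model pass the harmonic horizon in polynomial time.

## A Proof of Theorem 5

We collect one-step estimates in Section A.1, bound the clock in Section A.2, propagate perturbations in Section A.3, and conclude in Section A.4.

### A.1 Notations and One-Step Estimates

Set $p=d/8$. By (1), $n^{1/p}\le e$, and $p/\ell$ is as large a constant as we wish. Let $\mathcal F_i$ be generated by the embeddings and the sublayers before $i$.

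An *input* now means $\mathbf h_t^0=(1-\omega)\mathbf e_{x_t}+\omega\mathbf e_{x'_t}$, for fixed sentences $x,x'$ and fixed $\omega\in[0,1]$. Each $\mathbf h^0_t$ has law $\mathcal N(0,s^2\mathbf I/d)$ with $s^2\in[1/2,1]$.

Every weight matrix $\mathbf M$ satisfies $P(\|\mathbf M\|>2+r)\le e^{-dr^2/2}$ (Davidson & Szarek, 2001). Its operator norm is therefore bounded in $L^{2p}$ by a constant. Softmax is 2-Lipschitz from $\ell_\infty$ to $\ell_1$, and $|\mathbf g^i_t|\le1$. So for two runs of the network,

$$
|\mathbf f_t^i|\le\Lambda_i,\qquad|\mathbf f_t^i-\mathbf f_t'^i|\le\Lambda_i\max_{s\in\mathcal W_t}|\mathbf g_s^i-\mathbf g_s'^i|, \tag{4}
$$

where $\Lambda_i=2\|\mathbf U_i\|$ or $\Lambda_i=C\|\mathbf V_i\|(1+\|\mathbf Q_i\|\|\mathbf K_i\|)$. This variable is independent of $\mathcal F_i$, and $\mathbb E\Lambda_i^{2p}\le C^p$. We also have

$$
|\mathrm N(\mathbf h)-\mathrm N(\mathbf h')|\le\frac{2|\mathbf h-\mathbf h'|}{\sqrt{\epsilon+|\mathbf h|^2}}. \tag{5}
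$$

To see this, apply $\big|\mathbf a/|\mathbf a|-\mathbf a'/|\mathbf a'|\big|\le2|\mathbf a-\mathbf a'|/|\mathbf a|$ to $\mathbf a=(\mathbf h,\sqrt\epsilon)$ and $\mathbf a'=(\mathbf h',\sqrt\epsilon)$.

**Lemma 13.** *If $\boldsymbol\gamma\sim\mathcal N(0,s^2\mathbf I/d)$ and $\mathbf h$ is fixed, then*

$$
\text{(a) }\ \mathbb E|\mathbf h+\boldsymbol\gamma|^{2p}\le(|\mathbf h|^2+2s^2)^p,\qquad
\text{(b) }\ \mathbb E|\mathbf h+\boldsymbol\gamma|^{-2p}\le(|\mathbf h|^2+s^2/2)^{-p}.
$$

*Proof.* (a) Let $m$ be the left side, as a function of $s^2$. The heat equation and Jensen's inequality give

$$
m'=\frac{p(d+2p-2)}d\,\mathbb E|\mathbf h+\boldsymbol\gamma|^{2p-2}\le2p\,m^{1-1/p}.
$$

Thus $(m^{1/p})'\le2$.

(b) Assume $s>0$ and put $b=2s^2/d$. Then $\mathbb Ee^{-u|\mathbf h+\boldsymbol\gamma|^2}=(1+bu)^{-d/2}e^{-u|\mathbf h|^2/(1+bu)}$. Integrate against $u^{p-1}\mathrm du/\Gamma(p)$ and substitute $v=u/(1+bu)$:

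$$
\mathbb E|\mathbf h+\boldsymbol\gamma|^{-2p}=\frac1{\Gamma(p)}\int_0^{1/b}v^{p-1}(1-bv)^{d/2-p-1}e^{-v|\mathbf h|^2}\,\mathrm dv .
$$

Since $d/2-p-1\ge d/4$, the middle factor is at most $e^{-vs^2/2}$. □

Given $\mathcal F_i$ and the other matrices of sublayer $i$, the increment $\mathbf G_i\mathbf f_t^i$ is such a Gaussian vector, with $s=|\mathbf f_t^i|$. Lemma 13(a), (4) and Minkowski's inequality give

$$
\big(\mathbb E|\mathbf h_t^i|^{2p}\big)^{1/p}\le C(i+1). \tag{6}
$$

### A.2 The Clock Is Harmonic

**Lemma 14.** *For every input and every $S\ge H_\ell$, we have $P(\tau>CS)\le3e^{-pS}$.*

*Proof.* Let $\Phi_i=\sum_t|\mathbf h_t^i|^{-2p}$. Lemma 13(b) gives $\mathbb E\Phi_0\le n4^p$ and $\mathbb E[\Phi_{i+1}\mid\mathcal F_i]\le\Phi_i$.

**MLP sublayers.** For odd $i$ we improve the last bound. Write $a_t=|\mathbf h_t^i|^2$ and $r_t=\epsilon+a_t$, and fix $t$. Given $\mathcal F_i$, the coordinates of $\sqrt d\,\mathbf U_i\mathbf g_t^i/|\mathbf g_t^i|$ are independent standard normals. Let $Z$ be the fraction of them exceeding 1, and let $q=\mathbb EZ$, an absolute constant. The assumption on $\sigma$ gives $|\mathbf f_t^i|^2\ge Za_t/(4r_t)$.

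Put $u=1/(8r_t)\le1/(8\epsilon)$. By Lemma 13(b) and the inequality $1+Zu\ge(1+u)^Z$,

$$
\mathbb E\big[|\mathbf h_t^{i+1}|^{-2p}\mid\mathcal F_i\big]
\le a_t^{-p}\,\mathbb E(1+u)^{-pZ}
=a_t^{-p}\big(1-q+q(1+u)^{-1/8}\big)^d
\le(a_t+ca_t/r_t)^{-p}.
$$

The last step uses $1-(1+u)^{-1/8}\ge cu$ on the bounded range of $u$.

As $a\mapsto a/(\epsilon+a)$ is increasing, $a_t/r_t\ge\rho_i\min_sa_s\ge\rho_i\Phi_i^{-1/p}$. The reverse Minkowski inequality for the exponent $-p$ now gives

$$
\mathbb E[\Phi_{i+1}\mid\mathcal F_i]^{-1/p}\ge\Phi_i^{-1/p}\big(1+cn^{-1/p}\rho_i\big).
$$

Since $\rho_i\le1/\epsilon$, it follows that $\mathbb E[\Phi_{i+1}\mid\mathcal F_i]\le\Phi_ie^{-cp\rho_i}$.

Let $\tau_{\rm odd}$ be the part of (2) with $i$ odd. Iterating gives $\mathbb E[\Phi_{2\ell}e^{cp\tau_{\rm odd}}]\le(4e)^p$. Apply Markov's inequality to this bound and to (6). Outside an event of probability $2e^{-pS}$,

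$$
\Phi_{2\ell}\,e^{cp\tau_{\rm odd}}\le(4e^{1+S})^p
\qquad\text{and}\qquad
\Phi_{2\ell}\ge|\mathbf h_n^{2\ell}|^{-2p}\ge(C\ell e^S)^{-p}.
$$

Since $S\ge\max(1,\log\ell)$, these imply $\tau_{\rm odd}\le CS$.

**Attention sublayers.** Let $i$ be even. If $\|\mathbf G_i\|,\|\mathbf V_i\|\le3$, every state moves by at most $C$, so $\rho_i\le C\rho_{i+1}$. The other even indices occur independently, each with probability at most $2e^{-d/2}$. There are at least $S$ of them with probability at most $(2\ell e^{-d/2})^S\le e^{-pS}$, and each contributes at most $1/\epsilon$ to $\tau$. □

### A.3 Propagating a Perturbation

For $\lambda\ge1$ and $\boldsymbol\delta=(\boldsymbol\delta_t)_{t\le n}$, define

$$
\kappa(t)=\max\Big(0,\Big\lceil\frac{t-n+kW}W\Big\rceil\Big),\qquad
\|\boldsymbol\delta\|_{(\lambda)}=\max_t\lambda^{\kappa(t)/2}|\boldsymbol\delta_t| .
$$

Thus $\kappa$ vanishes outside the last $kW$ positions, $\kappa(n)=k$, and $\kappa(t)\le\kappa(s)+1$ for $s\in\mathcal W_t$.

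**Lemma 15.** *Fix an input with clock $\tau$, and indices $i_0\le j$. Let $(\boldsymbol\delta^i)_{i\ge i_0}$ be either the difference between its states and those of a second input, or the solution of the linearized recursion started from a fixed $\boldsymbol\delta^{i_0}$. With probability at least $1-e^{-pS}$,*

$$
\|\boldsymbol\delta^j\|_{(\lambda)}^2\le e^{1+S+C\lambda\tau}\,\|\boldsymbol\delta^{i_0}\|_{(\lambda)}^2 .
$$

*Proof.* In both cases $\boldsymbol\delta_t^{i+1}=\boldsymbol\delta_t^i+\mathbf G_i\mathbf w_t$, where $\mathbf w_t$ does not involve $\mathbf G_i$. By (4) and (5), $|\mathbf w_t|^2\le4\Lambda_i^2\rho_i\max_{s\in\mathcal W_t}|\boldsymbol\delta_s^i|^2$. Lemma 13(a) and Minkowski's inequality give

$$
\mathbb E\big[|\boldsymbol\delta_t^{i+1}|^{2p}\mid\mathcal F_i\big]^{1/p}\le|\boldsymbol\delta_t^i|^2+C\rho_i\max_{s\in\mathcal W_t}|\boldsymbol\delta_s^i|^2 .
$$

Let $\Psi_i=\sum_t(\lambda^{\kappa(t)}|\boldsymbol\delta_t^i|^2)^p$. For $s\in\mathcal W_t$ we have $\lambda^{\kappa(t)}|\boldsymbol\delta_s^i|^2\le\lambda\Psi_i^{1/p}$. Minkowski's inequality over $t$ yields

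$$
\mathbb E[\Psi_{i+1}\mid\mathcal F_i]^{1/p}\le\Psi_i^{1/p}\big(1+Cn^{1/p}\lambda\rho_i\big).
$$

Hence $\Psi_j\exp(-Cp\lambda\sum_{i_0\le i<j}\rho_i)$ is a supermartingale. Apply Markov's inequality given $\mathcal F_{i_0}$, and use $\|\boldsymbol\delta^i\|_{(\lambda)}^{2p}\le\Psi_i\le e^p\|\boldsymbol\delta^i\|_{(\lambda)}^{2p}$. □

### A.4 Averaging over the Task

If $k\le S$, the theorem follows from $I_k\le4$. Otherwise take $\lambda=k/S$, and fix $x,x'$ that agree on their last $kW$ tokens.

Their initial difference is supported where $\kappa=0$. By Lemma 13(a) and Markov's inequality, $\|\boldsymbol\delta^0\|_{(\lambda)}^2\le4e^{1+S}$ except with probability $e^{-pS}$. Combine this with Lemmas 14 and 15 and with (5). Except with probability $5e^{-pS}$,

$$
|\mathbf z_\theta(x)-\mathbf z_\theta(x')|^2\le C\lambda^{-k}e^{C\lambda S}\le(CS/k)^k .
$$

Let $q(\theta)$ be the probability over $(x,x')$ that this bound fails. By Fubini and Markov, $q(\theta)\le e^{-pS/2}$ except with probability $5e^{-pS/2}\le e^{-dS/18}$. Moreover $e^{-pS/2}\le e^{-\ell H_\ell}\le k^{-k}$. On this event,

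$$
I_k(\theta)\le(CS/k)^k+4k^{-k}\le(C_0S/k)^k. \qquad\square
$$

## B Proof of Theorem 7

Take $S=H_\ell$ and $\lambda=k/H_\ell\ge1$. With probability $1-e^{-cd}$, all matrices and embeddings in $\theta_0$ have norm at most 3. We use this event in the deterministic steps below.

**Jacobians at initialization.** For an input, let $\mathbf J_{j,i}$ be the Jacobian of $\mathbf h^j$ with respect to $\mathbf h^i$ at $\theta_0$. Call the input *good* if all $\mathbf J_{j,i}$ have operator norm at most $\Gamma=nd\,e^{Ck}$, both for $\|\cdot\|_{(1)}$ and for $\|\cdot\|_{(\lambda)}$.

Apply Lemma 14, and apply Lemma 15 to the $nd$ coordinate vectors for each pair $i\le j$ and each of the two norms. By the triangle inequality, a fixed input is bad with probability at most $Cnd\ell^2e^{-pH_\ell}$. Now draw $(x,x')$ as in Definition 4 and $\omega$ uniformly in $[0,1]$. By Fubini and Markov, with probability $1-e^{-cd}$ over $\theta_0$, the bad inputs have mass at most $e^{-pH_\ell/2}$.

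**Stability of the states.** When its matrices have norm at most 4, a sublayer has first and second derivatives bounded by $A=C\sqrt d$. This holds jointly in the state, measured in $\|\cdot\|_{(1)}$, and in the parameters. Indeed, $\mathrm N$ and softmax (from $\ell_\infty$ to $\ell_1$) have bounded first and second derivatives, and the rescaled activation has second derivative at most $2\sqrt d$.

Fix a good input, and suppose

$$
|\theta-\theta_0|\le\varrho_1:=\big(25\ell^2A^2\Gamma^2\sqrt\lambda\big)^{-1}.
$$

Let $\boldsymbol\xi^i=\mathbf h^i(\theta)-\mathbf h^i(\theta_0)$. Then $\|\boldsymbol\xi^0\|_{(1)}\le\varrho_1$, and Taylor's formula gives

$$
\boldsymbol\xi^{i+1}=\mathbf J_{i+1,i}\boldsymbol\xi^i+\mathbf r^i,\qquad\|\mathbf r^i\|_{(1)}\le A\big(\varrho_1+\|\boldsymbol\xi^i\|_{(1)}^2\big).
$$

If $\|\boldsymbol\xi^i\|_{(1)}^2\le\varrho_1$ for all $i<j$, unrolling the recursion gives

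$$
\|\boldsymbol\xi^j\|_{(1)}\le\Gamma\varrho_1(1+4\ell A)\le5\ell A\Gamma\varrho_1\le\sqrt{\varrho_1}.
$$

By induction, this bound holds for every $j$.

**Stability of the Jacobian.** Each one-step Jacobian therefore changes by at most $6\ell A^2\Gamma\varrho_1$ for $\|\cdot\|_{(1)}$. Its row $t$ involves only $\mathcal W_t$, so for $\|\cdot\|_{(\lambda)}$ it changes by at most $E=6\ell A^2\Gamma\varrho_1\sqrt\lambda$. Expand the product of the perturbed Jacobians, and bound each unperturbed stretch by $\Gamma$. For $\|\cdot\|_{(\lambda)}$, the full Jacobian at $\theta$ has norm at most $\Gamma(1+\Gamma E)^{2\ell}\le2\Gamma$.

**Conclusion.** The vector $\partial_\omega\mathbf h^0$ is bounded at each position and supported where $\kappa=0$. So $|\partial_\omega\mathbf z_\theta|\le C\Gamma\lambda^{-k/2}$ on good inputs. On all inputs, (4) and (5) give $|\partial_\omega\mathbf z_\theta|\le C^\ell$. Integrating over $\omega$,

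$$
I_k(\theta)\le\mathbb E|\partial_\omega\mathbf z_\theta|^2\le C\Gamma^2\lambda^{-k}+C^{2\ell}e^{-pH_\ell/2}.
$$

By (1), the last term is at most $e^{-\ell H_\ell}\le\lambda^{-k}$. Finally, $\varrho_1\ge(nd)^{-C}e^{-Ck}$. □

## C Proof of Theorem 9

The dynamics is a gradient diffusion with constant diffusion matrix. It is reversible for the finite measure

$$
\mu(\mathrm dw)=e^{-\beta d(L(w)-L_k^*)}P(\mathrm dw),
$$

and hence does not explode (Fukushima et al., 2011).

We use the decomposition of Lyons & Zheng (1988). Let $f$ be smooth and bounded, with $\nabla f\in L^2(\mu)$. For the process started from $\mu$,

$$
f(w_t)-f(w_0)=\tfrac12M_t-\tfrac12(\bar M_T-\bar M_{T-t}),
$$

where $M$ and $\bar M$ are the Itô martingales of $f$ along the forward and time-reversed processes. Their quadratic variations grow at rate at most $2|\nabla f|^2/(\beta d)$. Doob's inequality gives

$$
\mathbb E_\mu\sup_{t\le T}|f(w_t)-f(w_0)|^2\le\frac{CT}{\beta d}\int|\nabla f|^2\,\mathrm d\mu. \tag{7}
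$$

**Improving the loss is rare.** Let $S=C_1(H_\ell+R+\log\beta+d^{-1}\log T)$ with $C_1$ large. The hypothesis lets us assume $k\ge e^2C_0S$. Put $\mathcal E=\{L\le L_k^*-1/\beta\}$.

Outside the event of Theorem 5 we have $\sqrt{I_k}\le e^{-k}$. By (3), membership in $\mathcal E$ then forces $|\mathbf u|\ge e^k/\beta\ge1+\sqrt S$. This has $P$-probability at most $e^{-dS/2}$. Hence $P(\mathcal E)\le2e^{-dS/18}$.

**The barrier.** Let $\chi$ be smooth and nondecreasing, equal to 0 on $(-\infty,1]$ and to 1 on $[2,\infty)$. Put $f=\chi(\beta(L_k^*-L))$. The support of $\nabla f$ lies in $\mathcal E$, and there $\mathrm d\mu/\mathrm dP\le e^{2d}$.

The first derivatives of a sublayer, in its state and its parameters, are bounded by a fixed polynomial in the operator norms of its matrices. Under $P$, these bounds are independent across sublayers and have bounded fourth moments. The chain rule gives $\mathbb E_P|\nabla L|^4\le C^\ell$. By Cauchy–Schwarz,

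$$
\int|\nabla f|^2\,\mathrm d\mu\le\beta^2e^{2d}C^\ell P(\mathcal E)^{1/2}.
$$

**Crossing the barrier.** The hypotheses imply $\nu_0\le e^{2dR}\mu$. A path that reaches loss $L_k^*-2/\beta$ either starts in $\mathcal E$ or moves $f$ from 0 to 1. By (7), this happens by time $T$ with probability at most

$$
e^{dR}P(\mathcal E)+T\beta\,e^{2dR+2d}C^\ell P(\mathcal E)^{1/2}.
$$

Since $\ell\le d$, this is at most $e^{-d}$ for $C_1$ large enough.

**The standard start.** The ball of radius $1/\beta$ has volume at least $(2/(\beta\sqrt d))^d$. On it, the Gaussian density of $\mathbf u$ is at least $(d/(2\pi e))^{d/2}$. Thus $\nu_0\le(3\beta)^dP$. Also $L(w_0)\le\log2+1/\beta$. So $R=\log(3\beta)\ge1$ is valid when $L_k^*=\log 2$. □

## D Proofs of Theorem 10 and Proposition 12

### D.1 Two Preliminary Facts

**Counting paths.** Let $k=\lceil\Delta/W\rceil$ and $m=2k-1\le\ell$. Let $X_j$ be a sum of $j$ independent uniform variables on $\{0,\dots,W\}$. By symmetry, $X_{2k-2}-(k-1)W$ has the law of the difference of two independent copies of $X_{k-1}$. These take at most $n$ values, so they coincide with probability at least $1/n$. One more step equals $\Delta-(k-1)W$ with probability $1/(W+1)$. Hence

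$$
\Pr(X_m=\Delta)\ge n^{-2}. \tag{8}
$$

**Lemma 16 (A margin suffices).** *Fix $\theta_0$, a unit vector $\mathbf v$ and $\gamma\in(0,1]$. Suppose $y\langle\mathbf v,\mathbf z_{\theta_0}(x)\rangle\ge\gamma$ outside a set of examples of mass $\gamma/1000$. If $\eta=0$, $|\mathbf u_0|\le1$ and $T,\beta\ge C/\gamma^2$, then training reaches loss $0.1$ by time $T$ with probability at least $0.8$.*

*Proof.* The readout $\mathbf u^*=5\mathbf v/\gamma$ has loss at most $e^{-5}+(1+5/\gamma)\gamma/1000\le0.013$. The loss is convex in $\mathbf u$, so Itô's formula gives

$$
\frac{\mathrm d}{\mathrm dt}\,\tfrac12\mathbb E|\mathbf u_t-\mathbf u^*|^2\le L(\theta_0,\mathbf u^*)-\mathbb EL(w_t)+\frac{1+|\mathbf u^*|^2}\beta .
$$

The average of $\mathbb EL(w_t)$ over $[0,T]$ is therefore at most $0.013+(1+|\mathbf u^*|)^2(1/T+1/\beta)\le0.02$. Apply Markov's inequality. □

### D.2 The Margin at Gaussian Initialization

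**The probe.** Define vectors that do not depend on the input by

$$
\mathbf v^0=\mathbf e_{v_+}-\mathbf e_{v_-},\qquad
\mathbf v^j=\mathbf v^{j-1}+j^{-1/2}\mathbf G_{2j-2}\mathbf V_{2j-2}\mathbf v^{j-1}\quad(1\le j\le\ell).
$$

By two applications of Lemma 13(a), step $j$ multiplies the $L^p$ norm of $|\mathbf v|^2$ by at most $1+4/j$.

Fix an example $(x,y)$. By this bound, (6) and Lemma 14, the following hold except with probability $n^Ce^{-cd}$:

$$
|\mathbf v^j|\le n^C,\qquad|\mathbf h_t^i|^2\le C(i+1),\qquad\tau\le CH_\ell,\qquad\text{all operator norms are at most }3. \tag{9}
$$

**A positive recursion.** Put $b_t^j=\langle\mathbf v^j,\mathbf h_t^{2j}\rangle$. With $i=2j-2$ and $\mathbf v=\mathbf v^{j-1}$,

$$
\begin{aligned}
b_t^j-b_t^{j-1}={}&j^{-1/2}\langle\mathbf G_i\mathbf V_i\mathbf v,\mathbf G_i\mathbf f_t^i\rangle+j^{-1/2}\langle\mathbf G_i\mathbf V_i\mathbf v,\mathbf h_t^i\rangle\\
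&+\langle\mathbf v,\mathbf G_i\mathbf f_t^i\rangle+\langle\mathbf v^j,\mathbf G_{i+1}\mathbf f_t^{i+1}\rangle .
\end{aligned}
$$

Let $\mathbf a,\mathbf a'$ be independent of a weight matrix $\mathbf M$, and let $\Pi$ be a coordinate projection. Given $\mathbf a,\mathbf a'$, the variables

$$
\langle\mathbf a,\mathbf M\mathbf a'\rangle\qquad\text{and}\qquad\langle\Pi\mathbf M\mathbf a,\Pi\mathbf M\mathbf a'\rangle-\frac{\operatorname{rank}\Pi}d\langle\mathbf a,\mathbf a'\rangle
$$

are centered with variance at most $2|\mathbf a|^2|\mathbf a'|^2/d$. Each exceeds $d^{-1/4}|\mathbf a||\mathbf a'|$ in absolute value with probability at most $2d^{-1/2}$.

The first estimate controls the last three terms of the expansion. For the remaining term, apply the second estimate to $\mathbf G_i$, and then to $\mathbf V_i$ head by head. This is allowed because the attention weights do not involve $\mathbf V_i$. Inner products of embeddings also have variance $O(1/d)$. Thus, except with probability $n^Cd^{-1/2}$, both (9) and the following hold:

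$$
b^0=y\mathbf 1_{n-\Delta}+\mathrm{err}^0,\qquad b^j=(\mathbf I+\mathbf M_j)b^{j-1}+\mathrm{err}^j,\qquad\|\mathrm{err}^j\|_\infty\le n^Cd^{-1/4}.
$$

Here $\mathbf 1_{n-\Delta}$ is a coordinate vector of $\mathbb R^n$. The entries of $\mathbf M_j$ vanish for $s\notin\mathcal W_t$, and otherwise

$$
\mathbf M_j(t,s)=\frac{n_h^{-1}\sum_a\alpha_{ts}^a}{\sqrt{j\,(\epsilon+|\mathbf h_s^{2j-2}|^2)}}\ge\frac c{j(W+1)} .
$$

The inequality uses (9), which also bounds every attention logit by $9n_h$.

**Errors.** The row sums of $\mathbf M_j$ are at most $\sqrt{\rho_{2j-2}/j}$. By Cauchy–Schwarz, errors are amplified by at most $\exp\sqrt{\tau H_\ell}\le n^C$.

**Signal.** All entries of $\mathbf M_j$ are nonnegative. In the expansion of $\prod_j(\mathbf I+\mathbf M_j)$, keep only the terms with $m$ factors $\mathbf M_j$. By (8),

$$
y\,b_n^\ell\ge c^mn^{-2}E_m-n^Cd^{-1/4},\qquad E_m=\sum_{j_1<\dots<j_m\le\ell}\frac1{j_1\cdots j_m}.
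$$

Choosing one index in each residue class modulo $m$ gives $E_m\ge(H_q/m)^m$, where $q=\lfloor\ell/m\rfloor$. Also $H_\ell\le H_q+\log(2m)$. So either $H_q\ge H_\ell/2$, or $H_\ell\le2\log(2m)\le3\sqrt m$. In the second case, $m/H_q\le m\le9(m/H_\ell)^2$. In both cases $c^mE_m\ge F(k)^{-C}$.

**Conclusion.** By (9), normalizing $\mathbf v^\ell$ and $\mathbf h_n^{2\ell}$ loses a factor at most $n^C$. So there is $\gamma=(nF(k))^{-C}$ such that, when $d$ exceeds a large enough power of $nF(k)$, each example has margin at least $\gamma$ except with probability $n^Cd^{-1/2}\le\gamma/10^4$. By Fubini and Markov, the hypothesis of Lemma 16 holds with probability at least $0.9$ over $\theta_0$. Training succeeds with probability at least $0.9\times0.8>0.7$. □

### D.3 Proof of Proposition 12

Reserve $\ell+1$ blocks of $|\mathcal V|$ coordinates, numbered $0,\dots,\ell$. Embed each token as $a=\sqrt\epsilon/(\ell+1)$ times its basis vector in block 0. Set all query, key and MLP matrices to zero, and all value matrices to the identity. Let $\mathbf G_{2j-2}$ copy block $j-1$ into block $j$ with factor $\sqrt\epsilon$, and vanish on the other coordinates.

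Attention is uniform. Layer $j$ writes into block $j$ the window average of block $j-1$, with each term multiplied by $\sqrt{\epsilon/(\epsilon+|\mathbf h_s|^2)}\le1$. By induction, every block has norm at most $a$, so $|\mathbf h_s|^2\le\epsilon/(\ell+1)$. Each multiplier is therefore at least $(1+1/\ell)^{-1/2}$.

All coordinates are nonnegative. By (8), coordinate $v_y$ of block $m$ at position $n$ is at least $ae^{-1/2}n^{-2}$, while coordinate $v_{-y}$ is zero. The difference between coordinates $v_+$ and $v_-$ of this block gives margin $cn^{-3}$ on every example. Gradient flow is deterministic, so Lemma 16 completes the proof. □
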